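# GRADIENT DESCENT LEARNS ROTATION-INVARIANT FAMILIES OF ReLU TASKS AT DIMENSION-FREE WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence guarantees for vector-valued ReLU networks mostly concern the kernel regime, where the width grows with the sample size and the shared first layer barely moves. We analyze the sketching initialization at small scale, where that layer moves far. Inputs are Gaussian in high dimension $d$, responses are noiseless, and all $n$ tasks depend on one unknown subspace of fixed dimension. We prove that plain gradient descent (GD) on both layers reaches any prescribed test error $\epsilon$ from $O(d)$ samples, with a width and an iteration count independent of $d$, $n$ and the sample size. This holds in two settings, both requiring a nonzero linear component. In the first, sufficiently many tasks are drawn from a rotation-invariant law on bias-free ReLU networks. In the second, the tasks span a finite-dimensional rotation-invariant space of such functions and the responses are whitened. There the bounds are polynomial in $1/\epsilon$, with an exponent depending on that space. For nonlinear tasks, the linearized network needs a width exceeding any given power of $d$ once $\epsilon$ is small enough. Without symmetry, we prove that early-stopped GD on whitened responses recovers every hidden direction of any teacher with non-parallel neurons and an output layer of full column rank, at a teacher-dependent width.

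## 1 INTRODUCTION

How wide must a ReLU network be for a first-order method to train it? For two-layer networks with vector outputs, Anonymous (n.d.) gives a bound nearly linear in the sample size $N$. That work also sketches the response matrix into the output layer at initialization, which replaces the output dimension in the bound by the response rank. Its analysis takes place in the neural tangent kernel (NTK) regime, and it asks how the initialization scale affects features and generalization.

The kernel regime cannot use the main reason for sharing a first layer, which is that the tasks have common features. Outside that regime, guarantees for targets with many neurons usually modify the algorithm. They train the layers separately, take one very large step, or insert a convex program. Zhou & Ge (2024) identify the obstacle as the middle of training, when both layers move substantially.

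We control this middle phase for plain GD when the tasks are diverse, in the sense that their covariance is nearly rotation invariant within the hidden subspace. No individual task needs to be symmetric or close to linear.

The mechanism has three parts. The sketch gives each neuron a Gaussian seed in the hidden subspace, whose strength does not decay with $d$. Growth from small scale then concentrates the hidden weights in that subspace. Finally, task diversity keeps their directions uniformly spread, so the output layer can always reduce the loss.

Our contributions are the following.

- **Global convergence at dimension-free width.** For sufficiently many noiseless tasks from a rotation-invariant law with a nonzero linear component, and Gaussian inputs of large dimension, GD reaches any test error from $O(d)$ samples (Theorem 3.2). The constants depend on the law and the accuracy, and are not explicit.
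- **Polynomial bounds for low-rank responses.** Suppose the tasks span a finite-dimensional invariant space containing the linear functions. After whitening, width $\epsilon^{-C}$ and $d\epsilon^{-C}$ samples give relative error $\epsilon$ on every task, whatever the condition number of the responses (Theorem 4.1). The exponent depends on the space.
- **Feature recovery without symmetry.** Starting from a zero hidden layer, GD on whitened responses finds all hidden directions of any teacher with non-parallel neurons and an output layer of full column rank (Theorem 4.2). This result concerns the early phase only.

Table 1: Guarantees for two-layer networks. The settings differ. Dependence on accuracy and on the target class is suppressed.

| Work | Targets | Training | Samples |
|---|---|---|---|
| Anonymous (n.d.) | Arbitrary vector labels | Both layers, kernel regime | Training loss only |
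| Abbe et al. (2022) | Merged staircases | Layer by layer | $O(d)$ |
| Damian et al. (2022) | Multi-index polynomials | One large step, then output layer | $\widetilde O(d^2)$ |
| Collins et al. (2024) | Many binary tasks | One step per layer, then a new classifier | $\widetilde O(d^2)$ in total |
| Zhou & Ge (2024) | Scalar ReLU teachers | Three stages, with a convex program | Population loss |
| Theorems 3.2 and 4.1 | Rotation-invariant task families | Plain GD on both layers | $O(d)$ |

### 1.1 ADDITIONAL RELATED WORKS

**Joint training beyond the kernel regime.** Chizat & Bach (2018) prove global optimality of infinite-width limits, assuming convergence. End-to-end results exist for particular scalar targets, including XOR (Glasgow, 2024) and linear functions (Tinaz et al., 2026). Our comparison with an infinite-width flow follows the coupling method of Mei et al. (2019).

**Symmetry and task diversity.** Hajjar & Chizat (2023) show that infinite-width training preserves symmetries of the target, and we use the vector-valued form of this fact. Collins et al. (2024) is the closest work on nonlinear multi-task learning. Their tasks have separate inputs, while ours share inputs.

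**Alignment and subspace methods.** Directional alignment from small initialization goes back to Maennel et al. (2018). Boursier & Flammarion (2025) show that it can also prevent convergence. The objective that appears in Theorem 4.2 is that of the MUSIC algorithm (Schmidt, 1986), and Fornasier et al. (2021) use a related subspace search to identify networks. Algorithms other than GD recover multi-output teachers with full-rank weight matrices in polynomial time (Ge et al., 2019; Bakshi et al., 2019).

## 2 PRELIMINARIES

We write $|\cdot|$ for Euclidean or Hilbert norms and $\hat w=w/|w|$. For operators, $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm tr}$ are the operator, Frobenius and trace norms. For functions of $x$, $\|\cdot\|_2$ is the Gaussian $L^2$ norm and $\|\cdot\|_N$ is its empirical version.

**Assumption 2.1.** The inputs $x_1,\dots,x_N$ are i.i.d. $\mathcal N(0,I_d)$. The response $y\in\mathbb R^n$ is a function of $z=U^\top x$, where $U\in\mathbb R^{d\times k}$ has orthonormal columns and $k\ge2$.

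### 2.1 GRADIENT DESCENT AND SKETCHING

Let $X$ and $Y$ have the inputs and responses as columns, and let $\sigma(t)=\max(t,0)$. We run GD with step size $\eta$ on
$$\frac1{2N}\|Y-V\sigma(W^\top X)\|_{\rm F}^2,\qquad V\in\mathbb R^{n\times2m},\quad W\in\mathbb R^{d\times2m}.$$
As in Anonymous (n.d.), we set $\sigma'(0)=1$ and initialize
$$V_0=\frac{\alpha_1}{\sqrt{2mN}}(Y\Phi,-Y\Phi),\qquad W_0=\frac{\alpha_2}{\sqrt{2md}}(\Psi,\Psi),\tag{1}$$
where $\Phi\in\mathbb R^{N\times m}$ and $\Psi\in\mathbb R^{d\times m}$ are standard Gaussian. The network after $t$ steps is $f^t(x)=V_t\sigma(W_t^\top x)$.

Let $\theta_i=(v_i,w_i)$ be the $i$-th columns of $V$ and $W$, multiplied by $\sqrt{2m}$. For a vector-valued function $R$, define
$$J_R(w)=\mathbb E\big[R(x)x^\top\mathbb 1[w^\top x\ge0]\big],\quad G_R(w)=J_R(w)w,\quad F_R(\theta)=\big(G_R(w),\,J_R(w)^\top v\big).$$
We write $\widehat J_R$ and $\widehat F_R$ for the empirical versions. GD then reads
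$$f^t(x)=\frac1{2m}\sum_iv_i^t\sigma(w_i^{t\top}x),\qquad\theta_i^{t+1}=\theta_i^t+\eta\widehat F_{y-f^t}(\theta_i^t).\tag{2}$$
Each $v_i^t$ stays in $\operatorname{col}(Y)$, as observed by Anonymous (n.d.). We may therefore apply to the responses any linear map that is isometric on that space.

### 2.2 TASK SPACES AND ISOTROPIC RESPONSES

Let $H_j:S^{k-1}\to\mathbb R^{n_j}$ list an orthonormal basis of the spherical harmonics of degree $j$, for the uniform probability measure $d\omega$. The Funk–Hecke formula gives
$$\int\sigma(\omega^\top z)H_j(\omega)\,d\omega=\nu_j|z|H_j(\hat z),\tag{3}$$
and $\nu_j\ne0$ exactly for $j\in\mathcal J=\{0,1,2,4,6,\dots\}$ (Bach, 2017, Appendix D).

The entries of $e_j(z)=k^{-1/2}|z|H_j(\hat z)$ are orthonormal in $L^2$. Let $\mathcal P_j$ be their span. By (3), $\mathcal P=\bigoplus_{j\in\mathcal J}\mathcal P_j$ is the $L^2$ closure of the bias-free two-layer ReLU networks on $\mathbb R^k$. The $\mathcal P_j$ are pairwise inequivalent irreducible representations of $O(k)$, and $\mathcal P_1$ consists of the linear functions.

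A *profile* is a sequence $q_j\ge0$, $j\in\mathcal J$, with $q_1>0$ and $\sum n_jq_j<\infty$. Its *isotropic response* is
$$g_q(z)=(\sqrt{q_j}\,e_j(z))_{j\in\mathcal J}\in\mathcal E:=\bigoplus_{j\in\mathcal J}\mathbb R^{n_j}.$$
It has covariance $\Sigma=\bigoplus q_jI_{n_j}$. For $O\in O(k)$, it satisfies $g_q(Oz)=\rho(O)g_q(z)$ with $\rho(O)$ orthogonal and commuting with $\Sigma$. We regard functions of $z$ as functions of $x$.

## 3 RESULTS FOR GENERAL VECTOR RESPONSES

**Assumption 3.1.** The tasks $g_1,\dots,g_n$ are i.i.d. from an $O(k)$-invariant law $\mathcal T$ on $\mathcal P$ with $\mathbb E\|g_1\|_2^2<\infty$. Their component in $\mathcal P_1$ is not almost surely zero. The response is $y=n^{-1/2}(g_1(z),\dots,g_n(z))$.

For example, each task can be a random ReLU teacher of any fixed width, with Gaussian output weights and isotropic Gaussian hidden weights in the subspace.

**Theorem 3.2** (General vector responses). *Under Assumptions 2.1 and 3.1, for every $\epsilon\in(0,1)$ there are $\alpha_1,\alpha_2>0$ and $M<\infty$, depending only on $k,\mathcal T,\epsilon$, with the following property. If*
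$$d,n,m\ge M,\qquad N\ge Md,\qquad0<\eta\le1/M,$$
*then for some deterministic $T\le M/\eta$, GD from (1) satisfies, with probability at least $1-\epsilon$,*
$$\|f^T-y\|_2\le\epsilon,\qquad\|(I-UU^\top)W_T\|_{\rm F}\le\epsilon\|W_T\|_{\rm F}.$$

Here $\|f^T-y\|_2^2$ is the mean squared test error averaged over tasks. Taking $m=\lceil M\rceil$ and $\eta=1/M$ makes the width and the iteration count independent of $d$, $n$ and $N$.

The kernel regime has no such guarantee. Write $g_{\ge p}$ for the part of $g$ of Hermite degree at least $p$.

**Proposition 3.3** (Fixed features). *Let $U$ be uniformly random, and let $\mathcal F\subset L^2$ have dimension $D$ and be independent of $U$. For every $g\in L^2(\mathbb R^k;\mathbb R^n)$ and $p\ge1$,*
$$\mathbb E\inf_{f\in\mathcal F^n}\|f-g(U^\top\cdot)\|_2\ge\|g_{\ge p}\|_2-C_{k,p}\|g\|_2(D/d^p)^{1/4}.$$

The network linearized at (1) has its outputs in such a space, with $D\le md$. A nonlinear element of $\mathcal P$ is not a polynomial, so its part of degree at least $p$ is nonzero for every $p$. Thus for each $p$ there is an accuracy at which the linearized network needs width $\Omega(d^{p-1})$, even with unlimited data. The proof, in Appendix E, is a standard dimension argument (compare Kamath et al., 2020).

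### 3.1 PROOF OVERVIEW FOR GENERAL RESPONSES

Theorems 3.2 and 4.1 both follow from a statement about responses close to $g_q$. Let $\varrho_N$ be the expected trace-norm error of the empirical covariance of $g_q$ on $N$ samples. It does not depend on $d$. It tends to zero by the law of large numbers for trace-class operators, and it is $O(N^{-1/2})$ when $q$ has finite support.

**Proposition 3.4** (Isotropic responses). *For each $k$ and profile $q$, there are $\Lambda,\alpha_0>0$ and a function $\varepsilon(\alpha)\to0$ as $\alpha\to0$ such that the following holds. Let $\alpha\le\alpha_0$, $\ell=\log(1/\alpha)$ and $\gamma=(\Lambda\ell)^{-1/2}$. Use (1) with $\alpha_1=\alpha\gamma$ and $\alpha_2=\alpha$, on responses in $\mathcal E$ that are independent of $\Phi,\Psi$. Suppose*
$$d\ge\Lambda\ell,\qquad m\ge\alpha^{-\Lambda},\qquad N\ge d\alpha^{-\Lambda},\qquad\eta,\varrho_N\le\alpha^\Lambda.$$
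*There is a deterministic $T\le\Lambda\ell/\eta$ such that, outside an event of probability $\alpha$, the bound $\|y-g_q\|_N\le\alpha^\Lambda$ implies*
$$\|f^T-g_q\|_2\le\varepsilon(\alpha),\qquad\|(I-UU^\top)W_T\|_{\rm F}\le\varepsilon(\alpha)\|W_T\|_{\rm F}.$$
*If $q$ has finite support, one can take $\varepsilon(\alpha)=\alpha^{1/\Lambda}$.*

In its proof, $c$ and $C$ denote positive constants depending only on $k$ and $q$. They do not depend on $\Lambda$, although the meaning of "small $\alpha$" may.

#### 3.1.1 THE REFERENCE FLOW

Let $\bar\xi\sim\mathcal N(0,\Sigma)$ and $\psi\sim\mathcal N(0,I_d/d)$ be independent. Put $\mathcal A=\{\gamma|\bar\xi|\le\frac12,\ \frac12\le|\psi|\le2\}$. The reference neuron solves
$$\dot\theta=F_{R_\tau}(\theta),\quad R_\tau=g_q-f_\tau,\quad f_\tau(x)=\mathbb E[v\sigma(w^\top x)],\quad\theta(0)=\alpha(\gamma\bar\xi,\psi)\mathbb 1_{\mathcal A}.\tag{4}$$
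Write $w_\parallel=U^\top w$, $w_\perp=w-Uw_\parallel$ and $s=|w_\perp|$. We track the total mass $B=\mathbb E|\theta|^2$ and the transverse size $S=(\mathbb Es^2)^{1/2}$.

#### 3.1.2 ALIGNMENT

While the output is small, neurons grow exponentially. The fastest growth occurs exactly on the hidden subspace, and the transverse components grow at a strictly smaller rate.

**Lemma 3.5** (Alignment). *There is $c_*>0$, depending only on $k$ and $q$, such that for every $\Lambda\ge1$, small $\alpha$ and $d\ge\Lambda\ell$, some $\tau_1\le C\ell$ satisfies*
$$\int_0^{\tau_1}B\le1,\qquad B(\tau_1)\le1,\qquad S(\tau_1)\le\alpha^{c_*},\qquad\|R_{\tau_1}\|_2\le\|g_q\|_2-c.$$

#### 3.1.3 CONVERGENCE

Afterwards, monotonicity of the loss keeps $B$ away from zero, and symmetry keeps $\hat w_\parallel$ uniform. The output-layer gradient therefore detects every harmonic component of the residual, however far the neurons move.

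**Lemma 3.6** (Convergence). *Under the same conditions, some $\bar\tau\ge\tau_1+1$ satisfies $\int_0^{\bar\tau}(1+B)\le C\ell$ and $\|R_{\bar\tau}\|_2\le\varepsilon_0(\alpha)$. Here $\varepsilon_0(\alpha)\to0$ does not depend on $d$, and $\varepsilon_0(\alpha)=\alpha^c$ if $q$ has finite support. On $[\tau_1,\bar\tau]$, we have $B\ge c$ and $S\le\alpha^{c_*/2}$.*

The integral bound limits the amplification of sampling, width and discretization errors to $\alpha^{-C}$. Appendix B proves the two lemmas, and Appendix C transfers them to GD.

## 4 RESULTS FOR LOW-RANK RESPONSES

For low-rank responses, whitening replaces the assumption that tasks are random. Let $\widehat\Sigma_y=YY^\top/N$. We train on $\tilde y=(\widehat\Sigma_y^{+})^{1/2}y$, also using $\tilde y$ in the sketch, and predict $\widehat\Sigma_y^{1/2}f^T$. Here $+$ denotes the pseudoinverse.

**Theorem 4.1** (Low-rank vector responses). *Let $\mathcal L\subset\mathcal J$ be finite with $1\in\mathcal L$. Under Assumption 2.1, let $y=(g_1(z),\dots,g_n(z))$, where the tasks span $\bigoplus_{j\in\mathcal L}\mathcal P_j$. There are $C,\epsilon_0>0$, depending only on $k$ and $\mathcal L$, such that for each $\epsilon\le\epsilon_0$ one can choose $\alpha_1,\alpha_2>0$, depending only on $k,\mathcal L,\epsilon$, with the following property. If*
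$$d\ge C\log(1/\epsilon),\qquad m\ge\epsilon^{-C},\qquad N\ge d\epsilon^{-C},\qquad0<\eta\le\epsilon^C,$$
*then for some deterministic $T\le C\eta^{-1}\log(1/\epsilon)$, GD on the whitened responses satisfies, with probability at least $1-\epsilon$,*
$$\big\|[\widehat\Sigma_y^{1/2}f^T]_a-g_a\big\|_2\le\epsilon\|g_a\|_2\qquad\text{for every }a\le n.$$

The number of tasks can equal the dimension of their span. For instance, when $k=2$ and $j\ge2$ is even, any four tasks spanning $z_1$, $z_2$, $|z|\cos j\vartheta$ and $|z|\sin j\vartheta$ qualify, where $\vartheta$ is the polar angle of $z$.

The next result drops symmetry and uses the most unbalanced choice, $\alpha_2=0$.

**Theorem 4.2** (Teacher recovery). *Let the inputs be standard Gaussian and $y=V^*\sigma(W^{*\top}x)$. Suppose $W^*$ has unit columns $w_1^*,\dots,w_r^*$, no two of them linearly dependent, and $\operatorname{rank}V^*=r$. There are $\eta,C_1,C_2,\epsilon_0>0$, depending only on $W^{*\top}W^*$, such that the following holds for $\epsilon\le\epsilon_0$. Run GD on the whitened responses with*
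$$\alpha_2=0,\qquad0<\alpha_1\le\epsilon^{C_2},\qquad N\ge d\epsilon^{-C_2},\qquad T=\lceil C_1\log(1/\epsilon)\rceil.$$
*With probability at least $1-\epsilon-C_2e^{-m/C_2}$:*

1. *for each $a\le r$, the columns of $W_T$ within angle $\epsilon$ of $w_a^*$ carry at least a fraction $1/C_2$ of $\|W_T\|_{\rm F}^2$;*
2. *the columns not within angle $\epsilon$ of any $w_a^*$ together carry at most a fraction $\epsilon$.*

The teacher directions may be correlated, and $r$ may exceed the dimension of their span. The required width is independent of $\epsilon$, but we do not claim that it is polynomial in $r$.

### 4.1 PROOF OVERVIEW FOR LOW-RANK RESPONSES

Whitening turns the tasks into a nearly orthonormal basis $e$ of their span. In Theorem 4.1, this basis is the isotropic response with $q_j=\mathbb 1[j\in\mathcal L]$, so Proposition 3.4 applies.

For a general teacher, $|G_e(w)|$ is the norm of the projection of $\sigma(w^\top x)$ onto the span of the teacher features. On the unit sphere it is maximized exactly at the teacher directions, and all these maxima have the same value. Neurons near different teacher directions therefore grow at the same exponential rate. The Gaussian sketch supplies a positive fraction of neurons to each direction. Appendix D gives the proof.

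## 5 CONCLUSION AND FUTURE DIRECTIONS

At small scale, the sketching initialization lets plain GD learn the shared subspace and then fit rotation-invariant families of tasks. The width is independent of the dimension, and the sample size is linear in it.

The convergence theorems reach a prescribed accuracy at a specified time. They do not assert exact interpolation, and they need small initialization, small steps and a linear component. For a general teacher we prove feature recovery only. It remains open whether continued training then fits that teacher, and whether Nesterov's method accelerates either phase.

## A PROBABILITY TOOLS

We use three standard facts.

- For $N\ge d$, we have $\|X\|\le3\sqrt N$ with probability at least $1-e^{-N/2}$.
- Positive operators satisfy $\|A^{1/2}-A'^{1/2}\|_{\rm F}^2\le\|A-A'\|_{\rm tr}$ (Powers & Størmer, 1970).
- For $\xi\sim\mathcal N(0,\Sigma)$, the Cameron–Martin inequality gives $\mathbb P(|\xi-b|\le t)\ge e^{-|\Sigma^{-1/2}b|^2/2}\,\mathbb P(|\xi|\le t)$.

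Say that $R$ has *envelope* $K$ if $|R(x)|\le\int|b^\top x|\,d\nu(b)$ for a measure $\nu$ with $\int|b|\,d\nu\le K$. Then $\|R\|_2\le K$ and $\|R\|_{L^4}\le2K$. The constants in Lemmas A.1 and A.2 are absolute.

**Lemma A.1** (Regularity). *We have $\|J_R(w)\|\le\|R\|_2$ and $\|\widehat J_R(w)\|\le\|R\|_N\|X\|/\sqrt N$. If $R$ has envelope $K$ and $\bar w\ne0$, then*
$$\|J_R(w)-J_R(\bar w)\|\le CK\frac{|w-\bar w|}{|\bar w|},\qquad|F_R(\theta)-F_R(\bar\theta)|\le CK\Big(1+\frac{|\bar v|}{|\bar w|}\Big)|\theta-\bar\theta|.$$

*Proof.* The first two bounds are Cauchy–Schwarz. They also give the third when $|w-\bar w|>|\bar w|/2$.

Otherwise the angle $\vartheta$ between $w$ and $\bar w$ is at most $C|w-\bar w|/|\bar w|$. Decompose $x$ into its component in a plane containing $w,\bar w$, of length $t$, and the orthogonal remainder $x'$. The two indicators differ on an event of probability $\vartheta/\pi$ that is independent of $(t,x')$. Since $|b^\top x|\le t+|b^\top x'|$ for unit $b$, the expectation of $|b^\top x||b'^\top x|$ on this event is at most $C\vartheta$ for unit $b,b'$. Integrating against the envelope proves the third bound.

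The last bound follows from $|F_R(\theta)-F_R(\bar\theta)|\le\|J_R(w)\||\theta-\bar\theta|+\|J_R(w)-J_R(\bar w)\||\bar\theta|$. ∎

In particular, $G_R$ is $C^1$ away from zero, with derivative $J_R$.

**Lemma A.2** (Uniform sampling error). *For a fixed Hilbert-valued $R$ with envelope $K$, and $N\ge d$,*
$$\mathbb E\sup_w\|\widehat J_R(w)-J_R(w)\|\le CK(d/N)^{1/5}.$$

*Proof.* Take $K=1$ and truncate to $R'=R\mathbb 1[|R|\le L]$. The remainder has $L^2$ norm at most $4/L$, so it contributes at most $C/L$ by Lemma A.1.

By Gaussian symmetrization, $R'$ contributes at most
$$\frac CN\,\mathbb E\max_D\Big\|\sum_l\zeta_lD_lR'(x_l)x_l^\top\Big\|.$$
Here the $\zeta_l$ are standard Gaussian, and $D$ ranges over the activation patterns, of which there are at most $(eN/d)^d$. Given $X$ and $D$, the norm has mean at most $L\|X\|_{\rm F}$ and is $L\|X\|$-Lipschitz in $\zeta$. Gaussian concentration bounds the display by $CL\sqrt{(d/N)\log(eN/d)}$. Choose $L=(N/d)^{1/5}$. ∎

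**Lemma A.3** (Whitening). *Let $y=Ae(x)$, where the $r$ entries of $e$ are orthonormal in $L^2$ and $\operatorname{rank}A=r$. Let $E_N$ be the empirical second-moment matrix of $e$. Then $\mathbb E\|E_N-I\|_{\rm F}^2\le\mathbb E|e|^4/N$. If $E_N$ is invertible, there is an isometry $O:\mathbb R^r\to\mathbb R^n$ with*
$$\tilde y=OE_N^{-1/2}e,\qquad\widehat\Sigma_y^{1/2}O=AE_N^{1/2},\qquad\|O^\top\tilde y-e\|_N\le\|E_N-I\|_{\rm F}.$$

*Proof.* The expectation bound is a variance calculation. Take $O$ from the polar decomposition $AE_N^{1/2}=\widehat\Sigma_y^{1/2}O$. Then $\|E_N^{-1/2}e-e\|_N=\|I-E_N^{1/2}\|_{\rm F}\le\|I-E_N\|_{\rm F}$. ∎

## B PROOF FOR THE REFERENCE FLOW

Write $g=g_q$, which has envelope $C$. The function $f_\tau$ has envelope $B/2$.

### B.1 BASIC PROPERTIES

By Lemma A.1, (4) is a locally Lipschitz equation in $L^\infty(\mathcal A)$ while $|w|$ is bounded below. Differentiation gives
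$$\frac d{d\tau}(|w|^2-|v|^2)=0,\qquad\frac d{d\tau}\|R\|_2^2=-2\mathbb E|F_R(\theta)|^2,\qquad\dot B=4\langle R,f\rangle.\tag{5}$$
Thus $|v|\le|w|$ at all times. Since $f_0=0$, we also have $\|R\|_2\le\|g\|_2$. Hence $|\dot\theta|\le C|\theta|$, and the solution is unique and global.

Let $(O,O')\in O(k)\times O(d-k)$ act on $(w_\parallel,w_\perp)$, and on $v$ through $\rho(O)$. The initial law is invariant, so by uniqueness the law of $\theta(\tau)$ is invariant and $f_\tau$ is equivariant. In particular, $\hat w_\parallel$ is uniform and independent of $|w_\parallel|$.

Each $R'\in\{g,f_\tau,R_\tau\}$ is unchanged by $x_\perp\mapsto-x_\perp$, so $J_{R'}(Uw_\parallel)w_\perp=0$. If $R'$ has envelope $K$, Lemma A.1 gives
$$|J_{R'}(w)\hat w_\perp|\le CKs/|w|.\qquad\text{Consequently }|\dot s|\le C(1+B)s.\tag{6}$$

### B.2 THE CORRELATION FUNCTION

Put $G=G_g$, $u=|w_\parallel|/|w|$ and $Z_j=\operatorname{sign}(\nu_j)H_j/\sqrt{n_j}$. For unit vectors,
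$$\mathbb E[\sigma(b^\top x)\sigma(b'^\top x)]=\sum_p\sigma_p^2(b^\top b')^p,$$
where the Hermite coefficients satisfy $\sigma_1\ne0$ and $\sigma_p=0$ for odd $p\ge3$. The positive semidefinite kernel $(\omega^\top\omega')^p$ acts on degree-$j$ harmonics by a nonnegative scalar, which vanishes unless $p\equiv j\pmod2$. Representing $g$ through (3) therefore gives
$$G(w)=|w|\big(\varphi_j(u)Z_j(\hat w_\parallel)\big)_j.$$
Each $\varphi_j$ is a power series with nonnegative coefficients and the parity of $j$, and $\varphi_1(u)$ is a positive multiple of $u$.

It follows that $|G(w)|^2=|w|^2\sum_i\mu_iu^{2i}$ with $\mu_i\ge0$ and $\mu_1>0$. Set $\lambda^2=\sum_i\mu_i>\mu_0$. Then
$$|G(w)|\le\lambda|w|,\qquad\tfrac12\partial_s|G(w)|^2=s\sum_i(1-i)\mu_iu^{2i}\le\mu_0s.\tag{7}$$

Define
$$h(\theta)=v^\top G(w),\qquad Q(\theta)=2h(\theta)/|\theta|^2\in[-\lambda,\lambda].$$
Then $F_g=\nabla h$ and $\nabla Q=2(\nabla h-Q\theta)/|\theta|^2$, and $\nabla Q$ is orthogonal to $\theta$. Moreover,
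$$\Big|v-\frac{G(w)}\lambda\Big|^2+|w|^2-\frac{|G(w)|^2}{\lambda^2}=\Big(1-\frac Q\lambda\Big)|\theta|^2.\tag{8}$$

**Lemma B.1.** *Let $\omega_0\in S^{k-1}$, let $o\perp\operatorname{col}(U)$ be a unit vector, and let $0<\iota\le1/4$. The solution of $\dot\theta=\nabla h(\theta)$ from $(\iota Z_1(\omega_0),o)$ satisfies $Q\to\lambda$. Its $Q$-values do not depend on $d$ or $o$.*

*Proof.* The trajectory is fixed by the stabilizer of its initial point. Hence $v=(b_jZ_j(\omega_0))_j$ and $w=|w|(uU\omega_0+\sqrt{1-u^2}\,o)$, where
$$\dot b_j=|w|\varphi_j(u),\qquad\frac{d|w|}{d\tau}=\sum_jb_j\varphi_j(u),\qquad\dot u=\frac{1-u^2}{|w|}\sum_jb_j\varphi_j'(u).$$
These equations do not involve $d$ or $o$.

Since $b_1(0)>0$, all $b_j$ remain nonnegative and $u$ strictly increases. Thus $\dot b_1\ge c'|w|$ for $\tau\ge1$, where $c'>0$ may depend on $\iota$. Since $0\le\frac d{d\tau}\log|w|\le\lambda$, we get $b_1\ge c'e^{-\lambda}|w|$ for $\tau\ge2$. Therefore $u\to1$ and $|w|\to\infty$. Conservation of $|w|^2-|v|^2$ gives $|v|/|w|\to1$.

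Finally, $\dot Q=2|\nabla h-Q\theta|^2/|\theta|^2$ is nonnegative and integrable. Along a sequence of times, $|G(w)-Qv|/|w|\to0$. As $|G(w)|/|w|\to\lambda$ and $Q\ge0$, the monotone function $Q$ tends to $\lambda$. ∎

### B.3 PROOF OF LEMMA 3.5

**Choice of constants.** Suppose $Q\ge\lambda-3\kappa$. By (8), $|v-G(w)/\lambda|\le C\sqrt\kappa|w|$. Inserting this into $\dot s=v^\top J_R(w)\hat w_\perp$ and using (6) and (7) gives $\dot s\le(\mu_0/\lambda+C\sqrt\kappa+CB)s$. Fix $\kappa\le\lambda/8$ so small that
$$Q\ge\lambda-3\kappa\quad\Longrightarrow\quad\dot s\le(\lambda-2\kappa+CB)s.\tag{9}$$

Write $\dot\theta=\nabla h+\mathsf e$, where $|\mathsf e|\le B|\theta|/2$. Completing a square in $\nabla Q\cdot\dot\theta$ gives
$$\Big|\frac d{d\tau}\log|\theta|-Q\Big|\le\frac B2,\qquad\dot Q\ge-\frac{B^2}8.\tag{10}$$

Let $\tau_1\in(0,\infty]$ be the first time that $\int_0^\tau B=\beta$. Since $\dot B\le CB$, we have $B\le C\beta$ until then, for small $\alpha$. Fix $\beta\le1$ so small that, on $[0,\tau_1]$, we have $B\le\min(1,\lambda/2)$ and no neuron's $Q$ can drop by more than $\kappa/2$.

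By (10), $B\le C\alpha^2e^{2\lambda\tau}$ on this interval. Hence $\tau_2=\ell/(2\lambda)$ satisfies $\tau_2<\tau_1$ and $\int_0^{\tau_2}B\le C\alpha\le\beta/2$.

**Upper bounds.** Until a neuron first has $Q\ge\lambda-2\kappa$, (10) gives $|\theta|\le C\alpha e^{(\lambda-2\kappa)\tau}$. After that time, $Q\ge\lambda-3\kappa$ and (9) applies. For $\tau\le\tau_1$, therefore,
$$S^2+\mathbb E\big[|\theta|^2\mathbb 1[Q<\lambda-3\kappa]\big]\le C\alpha^2e^{2(\lambda-2\kappa)\tau}.\tag{11}$$

**A lower bound.** Choose $\iota\le1/4$ with $\Lambda\iota^2/(2q_1)\le\kappa/(4\lambda)$. By Lemma B.1, Lemma A.1 and Grönwall's inequality, there are $\tau_0$ and $\delta_0\le1/4$, independent of $d$ and $\alpha$, with the following property. For small $\alpha$, every neuron with
$$|\gamma\bar\xi-\iota Z_1(\omega_0)|\le\delta_0,\qquad|\psi-\hat\psi_\perp|\le\delta_0$$
has $Q(\tau_0)\ge\lambda-\kappa/2$. Here we used $B=O(\alpha^2)$ on $[0,\tau_0]$.

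These neurons lie in $\mathcal A$. The second condition has probability at least $1/2$, since $d\ge\Lambda\ell$ is large. By the Cameron–Martin inequality, the first has probability at least $\frac12\alpha^{\kappa/(4\lambda)}$. Such neurons keep $Q\ge\lambda-\kappa$ until $\tau_1$. For small $\alpha$, (10) yields
$$B(\tau)\ge\alpha^{2+\kappa/(2\lambda)}e^{2(\lambda-\kappa)\tau},\qquad\tau_0\le\tau\le\tau_1.\tag{12}$$
Since $B\le1$, this proves $\tau_1\le C\ell$.

**Conclusion.** On $[\tau_2,\tau_1]$, (11) and (12) show that the left side of (11) is at most $C\alpha^{\kappa/(2\lambda)}B$. Thus $S(\tau_1)\le\alpha^{c_*}$ with $c_*=\kappa/(5\lambda)$.

On the same interval, it follows that $2\langle f,g\rangle=\mathbb E[Q|\theta|^2]\ge\lambda B/2$. Hence $\dot B\ge\lambda B-B^2\ge\lambda B/2$, and
$$B(\tau_1)\ge\frac\lambda2\int_{\tau_2}^{\tau_1}B\ge\frac{\lambda\beta}4.$$
At time $\tau_1$, we obtain $\|R\|_2^2\le\|g\|_2^2-\lambda B/2+B^2/4\le\|g\|_2^2-c$. ∎

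### B.4 PROOF OF LEMMA 3.6

For $\tau\ge\tau_1$, monotonicity of the loss gives
$$\mathbb E|w|^2\ge B/2\ge\|f\|_2\ge\|g\|_2-\|R\|_2\ge c.$$
Put $\chi=(1+B)S$ and $\widetilde R=g-\mathbb E[v\sigma(w_\parallel^\top z)]$. Then $\|R-\widetilde R\|_2\le\sqrt B\,S\le\chi$, and
$$|G_R(w)-G_{\widetilde R}(Uw_\parallel)|\le\sqrt B\,S|w|+\|\widetilde R\|_2\,s.$$
The right side has root mean square at most $C\chi$.

Each coordinate of $\widetilde R$ lies in $\mathcal P$. Let $\widetilde R_j$ be the component in $\mathcal P_j$. Since $\hat w_\parallel$ is uniform, (3) gives
$$\mathbb E|G_{\widetilde R}(Uw_\parallel)|^2=\mathbb E|w_\parallel|^2\sum_jk\nu_j^2\|\widetilde R_j\|_2^2.$$
Whenever $\chi\le\alpha^{c_*/2}$, we have $\mathbb E|w_\parallel|^2\ge c$. Then (5) implies
$$\frac d{d\tau}\|R\|_2^2\le-c\sum_j\nu_j^2\|\widetilde R_j\|_2^2+C\chi^2.\tag{13}$$

**Finite support.** The vector $v$ stays in the blocks with $q_j>0$. By equivariance and Schur's lemma, $\widetilde R_j=0$ whenever $q_j=0$. While $\chi\le\alpha^{c_*/2}$, (13) therefore gives
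$$\|R_\tau\|_2\le Ce^{-c(\tau-\tau_1)}+C\alpha^{c_*/2}.$$
Since $\dot B\le C\|R\|_2$, we have $B\le C$ as long as also $\tau-\tau_1\le\ell$. By (6), $\chi\le C\alpha^{c_*}e^{C(\tau-\tau_1)}$.

For a small constant $c_3\le1$, this last bound is strictly below $\alpha^{c_*/2}$ up to $\bar\tau=\tau_1+c_3\ell$. By continuity, all these estimates hold up to $\bar\tau$, and the claims follow.

**General profiles.** Put $\tau_3=\ell^{1/3}$ and $\bar\tau=\tau_1+\tau_3$. Since $\dot B\le C$, we have $\int_{\tau_1}^{\bar\tau}(1+B)\le C\ell^{2/3}$. By (6), $\chi\le\alpha^{c_*/2}$ throughout this interval.

Let $g_{>p}$ denote the components of $g$ of harmonic degree above $p$, and let $\widetilde R_{\le p}=\sum_{j\le p}\widetilde R_j$. By (5),
$$\|R\|_2^2=\langle R,g\rangle-\dot B/4\le C\big(\chi+\|\widetilde R_{\le p}\|_2+\|g_{>p}\|_2\big)-\dot B/4.$$
Average over $[\tau_1,\bar\tau]$. The integral of (13) controls $\widetilde R_{\le p}$, and the last term contributes at most $B(\tau_1)/(4\tau_3)$. Since the loss is nonincreasing,
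$$\|R_{\bar\tau}\|_2^2\le C_p\big(\tau_3^{-1/2}+\alpha^{c_*/2}\big)+C\|g_{>p}\|_2.$$
The infimum over $p$ of the right side is independent of $d$ and tends to zero with $\alpha$. ∎

## C PROOF FOR CONVERGENCE

### C.1 PROOF OF PROPOSITION 3.4

Let $T=\lfloor\bar\tau/\eta\rfloor$. We work on the event that $\|X\|\le3\sqrt N$ and $\|y-g\|_N\le\alpha^\Lambda$. Expectations below are restricted to this event.

**Initial coupling.** Given the data, the columns of $Y\Phi/\sqrt N$ are i.i.d. $\mathcal N(0,\widehat\Sigma_y)$. Realize them as $\widehat\Sigma_y^{1/2}\zeta_i$, with standard Gaussian sequences $\zeta_i$ independent of the data. Let $\bar\theta_i$ follow (4) with $\bar\xi=\pm\Sigma^{1/2}\zeta_i$ and the corresponding column of $\Psi/\sqrt d$. Within each half of the network, these trajectories are i.i.d. and independent of the data. Define
$$\Delta_t^2=\frac1{2m}\sum_i|\theta_i^t-\bar\theta_i(\eta t)|^2.$$

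The Powers–Størmer inequality gives $\mathbb E\|\widehat\Sigma_y^{1/2}-\Sigma^{1/2}\|_{\rm F}^2\le\varrho_N+C\alpha^\Lambda$. Gaussian concentration gives $\mathbb P(\mathcal A^c)\le Ce^{-c/\gamma^2}+Ce^{-cd}\le C\alpha^{c\Lambda}$. Hence $\mathbb E\Delta_0\le C\alpha^{c\Lambda}$.

**One step.** Let $\bar B_t$, $\bar S_t^2$ and $\bar f_t$ be the averages over the $\bar\theta_i(\eta t)$ corresponding to $B$, $S^2$ and $f$. Since $\bar\tau\le C\ell$, every $|\bar\theta_i|$ is at most $\alpha^{-C}$. While $\Delta_t\le1$, the Lipschitz property of ReLU gives
$$\|f^t-\bar f_t\|_N+\|f^t-\bar f_t\|_2\le C\big(1+\bar B_t^{1/2}\big)\Delta_t.\tag{14}$$
With $R=R_{\eta t}$, decompose
$$\widehat F_{y-f^t}(\theta_i)-F_R(\bar\theta_i)=\widehat F_{y-f^t-R}(\theta_i)+(\widehat F_R-F_R)(\theta_i)+\big(F_R(\theta_i)-F_R(\bar\theta_i)\big).$$
Lemma A.1 bounds the last term by $C(1+B)|\theta_i-\bar\theta_i|$, since $|\bar v_i|\le|\bar w_i|$. If $\bar\theta_i=0$, the same bound is immediate.

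Lemma A.1 and $\|\dot f\|_2\le CB$ also show that $\tau\mapsto F_{R_\tau}(\bar\theta_i(\tau))$ is $\alpha^{-C}$-Lipschitz. So the Euler error per step is at most $\eta^2\alpha^{-C}$. Combining these estimates with (14),
$$\Delta_{t+1}\le\big(1+C\eta(1+B(\eta t)+\bar B_t)\big)\Delta_t+\eta\alpha^{-C}\mathsf e_t,\tag{15}$$
where
$$\mathsf e_t=\alpha^\Lambda+\eta+\|\bar f_t-f_{\eta t}\|_N+\sup_w\|\widehat J_{R_{\eta t}}(w)-J_{R_{\eta t}}(w)\|.$$

**Summation.** The function $R_{\eta t}$ is deterministic, so Lemma A.2 applies to it. Each of $\|\bar f_t-f_{\eta t}\|_N$, $\|\bar f_t-f_{\eta t}\|_2$, $|\bar B_t-B|$ and $|\bar S_t^2-S^2|$ has expectation at most $\alpha^{-C}/\sqrt m$.

Markov's inequality now shows that, outside probability $C\alpha^2$, the quantities
$$\Delta_0,\quad\eta\sum_{t<T}\mathsf e_t,\quad\eta\sum_{t<T}|\bar B_t-B|,\quad\|\bar f_T-f_{\eta T}\|_2,\quad|\bar B_T-B|,\quad|\bar S_T^2-S^2|$$
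are all at most $\alpha^{c\Lambda-C}$.

For large $\Lambda$, Lemma 3.6 and a Riemann-sum estimate give $\eta\sum_{t<T}(1+B+\bar B_t)\le C\ell$. Iterating (15) yields $\Delta_t\le\alpha^{c\Lambda-C}$ for all $t\le T$. Since $c$ and $C$ do not depend on $\Lambda$, we can fix $\Lambda$ so large that this is below $1$, which closes the induction, and that
$$\|f^T-f_{\bar\tau}\|_2\le\alpha,\qquad\|(I-UU^\top)W_T\|_{\rm F}\le\bar S_T+\Delta_T\le2\alpha^{c_*/2}.$$
Also $\|W_T\|_{\rm F}\ge(\bar B_T/2)^{1/2}-\Delta_T\ge c$. Lemma 3.6 completes the proof. ∎

### C.2 PROOF OF THEOREM 3.2

Identify $\mathcal P$ with $\mathcal E$ through the basis $e=(e_j)_j$. Write $y=Ae$, where the rows of $A$ are the task coefficients divided by $\sqrt n$. Then $A^\top A=\frac1n\sum_ag_a\otimes g_a$.

By invariance and Schur's lemma, its expectation is $\Sigma=\bigoplus q_jI$ for a profile $q$. The law of large numbers gives $\mathbb E\|A^\top A-\Sigma\|_{\rm tr}\to0$ as $n\to\infty$.

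Take the polar decomposition $A=O(A^\top A)^{1/2}$. The map $O^\top$ is isometric on the range of $A$, and
$$\|O^\top y-g_q\|_2^2=\|(A^\top A)^{1/2}-\Sigma^{1/2}\|_{\rm F}^2\le\|A^\top A-\Sigma\|_{\rm tr}.$$
Given the tasks, the left side is also the expectation of $\|O^\top y-g_q\|_N^2$.

Choose $\alpha\le\min(\alpha_0,\epsilon/2)$ with $\varepsilon(\alpha)\le\epsilon/2$. For large $M$, the size conditions of Proposition 3.4 hold. By Markov's inequality, with probability at least $1-\epsilon/2$ we also have $\|O^\top y-g_q\|_N\le\alpha^\Lambda$ and $\|O^\top y-g_q\|_2\le\epsilon/2$. Apply the proposition to $O^\top y$. ∎

### C.3 PROOF OF THEOREM 4.1

Take $q_j=\mathbb 1[j\in\mathcal L]$, so that $g_q=e=(e_j)_{j\in\mathcal L}$ and $y=Ae$. Let $\alpha=\epsilon^{2\Lambda}$, enlarging $\Lambda$ beforehand so that $\Lambda\ge1$. For large $C$, the size conditions of Proposition 3.4 hold. Lemma A.3 gives $\|E_N-I\|_{\rm F}\le\alpha^\Lambda$ with probability at least $1-\epsilon/2$.

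The proposition, applied to $O^\top\tilde y$, yields $\|O^\top f^T-e\|_2\le\epsilon^2$. By Lemma A.3,
$$\widehat\Sigma_y^{1/2}f^T-y=A\big(E_N^{1/2}O^\top f^T-e\big).$$
The expression in parentheses has $L^2$ norm at most $\epsilon$ for small $\epsilon$. Row $a$ of $A$ has norm $\|g_a\|_2$, which proves the claim. ∎

## D PROOF FOR TEACHER RECOVERY

Here constants depend only on $W^{*\top}W^*$. Write $\phi_w(x)=\sigma(w^\top x)$. The teacher features have distinct kink hyperplanes, so they are linearly independent. Let $e$ be an orthonormal basis of their span $\mathcal S$. It has envelope $C$.

Define $G$, $h$ and $Q$ as in Appendix B.2, using $e$ in place of $g$ and $\lambda=1/\sqrt2$. Then
$$\lambda^2|w|^2-|G(w)|^2=\operatorname{dist}(\phi_w,\mathcal S)^2,$$
and (8) still holds. Put $D=\lambda-Q$.

**The maximizers.** Let $U$ span the teacher directions, with $k$ columns. The population quantities below depend on $w$ only through $(w_\parallel,|w_\perp|)$. We may thus work in dimension $k+1$, and compactness gives constants independent of $d$.

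If $|w|=1$ and $\phi_w\in\mathcal S$, comparing kinks forces $w=\pm w_a^*$ for some $a$. The negative sign would put a nonzero linear function in $\mathcal S$, which comparing kinks also excludes.

The $L^2$ derivative of $\phi_w$ at $w_a^*$ in a nonzero tangent direction $b$ is $b^\top x\,\mathbb 1[w_a^{*\top}x\ge0]$. It has a jump, so it is not in $\mathcal S$. Consequently,
$$\operatorname{dist}(\phi_w,\mathcal S)\ge c\min_a|w-w_a^*|\qquad(|w|=1).$$
Put $u_a=G(w_a^*)/\lambda$ and $\theta_a^*=(u_a,w_a^*)/\sqrt2$. By (8) and the Lipschitz property of $G$,
$$D(\theta)\ge c\min_a|\hat\theta-\theta_a^*|^2,\qquad D(\theta_a^*)=0.\tag{16}$$

The function $G$ is a linear combination, with vector coefficients, of the kernels $\frac{|w|}{2\pi}(\sin\vartheta_a+(\pi-\vartheta_a)\cos\vartheta_a)$, where $\vartheta_a$ is the angle to $w_a^*$. These are $C^2$ away from zero. By (16), each $\theta_a^*$ is therefore a nondegenerate maximum of $Q$ on the unit sphere.

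For unit $\theta$, write $P=F_e(\theta)-Q\theta$. There is $\kappa>0$ such that $\{D\le\kappa\}$ lies in disjoint small neighborhoods of the $\theta_a^*$, and
$$|P|^2\le CD\ \text{ everywhere},\qquad|P|^2\ge cD\ \text{ when }D\le\kappa.\tag{17}$$

**Perturbed steps.** Consider $\theta^+=\theta+\eta(F_e(\theta)+\mathsf e)$ with $|\mathsf e|\le\delta|\theta|$. For unit $\theta$, this is $(1+\eta Q)\theta+\eta(P+\mathsf e)$ with $P\perp\theta$.

Near the maximizers, $\nabla Q$ is Lipschitz by Lemma A.1, uniformly in $d$. Fix a sufficiently small $\eta$. Taylor expansion and (17) give
$$D(\theta^+)\le(1-c)D(\theta)+C\delta^2\qquad\text{when }D(\theta)\le\kappa.\tag{18}$$
For small $\delta$, a neuron that enters this region stays in it, near the same maximizer.

For every unit $\theta$, we also have $|\theta^+|^2=(1+\eta Q)^2+\eta^2|P|^2+O(\delta)$. By (17) and homogeneity,
$$-CD-C\delta\le\log\frac{|\theta^+|}{(1+\eta\lambda)|\theta|}\le-cD+C\delta.\tag{19}$$

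**Reaching each maximizer.** Start from $(u_a,0)$ with $\delta=0$. We have $u_a^\top e=\phi_{w_a^*}/\lambda$ and $\mathbb E[x\phi_{w_a^*}]=w_a^*/2$. Using $\sigma'(0)=1$ at the first step, the iterates are $(b_tu_a,b_t'w_a^*)$ with $b_t\pm b_t'=(1\pm\eta\lambda)^t$. They converge in direction to $\theta_a^*$, so $D\le\kappa/2$ at some constant time $t_0$.

The first step is linear in $v$, and all later iterates have $b_t'>0$. Lemma A.1 therefore gives a constant $\delta_0>0$ with the following property. If $|\xi-u_a|\le\delta_0$ and $\delta\le\delta_0$, then the perturbed trajectory from $(\alpha_1\xi,0)$ is in the region around $\theta_a^*$ at time $t_0$, with norm at least $\alpha_1/2$.

**The actual iterates.** Use Lemma A.3 to identify the responses with $E_N^{-1/2}e$. Their empirical covariance is $I_r$, so $\theta_i^0=(\alpha_1\xi_i,0)$, where $\xi_1,\dots,\xi_m$ are i.i.d. $\mathcal N(0,I_r)$ and $\xi_{m+i}=-\xi_i$.

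Outside probability $Ce^{-cm}$, we have $\frac1m\sum_{i\le m}|\xi_i|^2\le2r$, and each ball $\{|\xi-u_a|\le\delta_0\}$ contains at least $cm$ of the $\xi_i$.

On $\|X\|\le3\sqrt N$, the update (2) is a perturbed step with relative error at most
$$3\|E_N-I\|_{\rm F}+\sup_w\|\widehat J_e(w)-J_e(w)\|+3\|f^t\|_N.$$
Set $\delta=c'\epsilon$ for a small constant $c'$. For large $C_2$, Lemmas A.2 and A.3 bound the sum of the first two terms by $\delta/2$, and $\|X\|\le3\sqrt N$ holds, with probability at least $1-\epsilon$.

By induction, (19) gives $\|f^t\|_N\le C\alpha_1^2e^{CT}$ for $t\le T$. Taking $C_2$ large relative to $C_1$ makes the third term at most $\delta/2$. For small $\epsilon$, we also have $\delta T\le1$.

**Conclusion.** Put $\Gamma=\alpha_1(1+\eta\lambda)^T$. By (18) and (19):

- Every neuron has $|\theta_i^T|\le C|\xi_i|\Gamma$.
- A neuron that has not entered $\{D\le\kappa\}$ by time $T/2$ has $|\theta_i^T|\le C|\xi_i|\Gamma e^{-cT}$.
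- Every other neuron has $D(\theta_i^T)\le Ce^{-cT}+C\delta^2$. By (16), its hidden direction is within angle $\epsilon$ of a teacher direction when $C_1$ is large and $c'$ is small.
- A neuron with $|\xi_i-u_a|\le\delta_0$ ends near $\theta_a^*$ and has $\sum_{t<T}D(\theta_i^t)\le C$. Hence $|w_i^T|\ge c\Gamma$.

Summing squared norms proves both claims of Theorem 4.2. ∎

## E PROOF FOR FIXED FEATURES

Assume $g_{\ge p}\ne0$, and put $b=g_{\ge p}/\|g_{\ge p}\|_2$. A subscript $U$ denotes composition with $U^\top$. Let $\Pi$ be the projection onto $\mathcal F$, applied to each coordinate. Testing against $b_U$ gives
$$\|(I-\Pi)g_U\|_2\ge\|g_{\ge p}\|_2-\|g\|_2\|\Pi b_U\|_2.$$
Let $\mathcal C=\mathbb E\sum_ab_{a,U}\otimes b_{a,U}$. Then $\mathbb E\|\Pi b_U\|_2^2=\operatorname{tr}(\Pi\mathcal C)\le\sqrt D\,\|\mathcal C\|_{\rm F}$.

For an independent copy $U'$, the Hermite expansion gives $|\langle b_{a,U},b_{a',U'}\rangle|\le\|U^\top U'\|^p\|b_a\|_2\|b_{a'}\|_2$. Therefore
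$$\|\mathcal C\|_{\rm F}^2\le\mathbb E\|U^\top U'\|^{2p}\le C_{k,p}d^{-p}.$$
Jensen's inequality proves Proposition 3.3. ∎
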